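\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{natbib}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\pr}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{Concentration of MLE and the exact price of\\ nuisance parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Finite-sample bounds for the maximum likelihood estimator (MLE) usually combine a lower bound $c_H$ on the curvature of the negative log-likelihood with an upper bound, and they deteriorate with the ratio $\kappa$ of the two. We determine what $\kappa$ costs when the model is correctly specified and a scalar parameter comes with $m$ nuisance parameters. For $n\ge m$ observations, the worst-case probability that the best estimator errs by more than $t$ is
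$$\min\{\kappa^{1/4},e^{c_Ht^2/2}\}^m\,e^{-nc_Ht^2/2},$$
up to a power $O(m+1)$ of $2n(1+c_Ht^2)\log(e\kappa)$. Thus a nuisance parameter costs a factor $\kappa^{1/4}$ or one observation, whichever is cheaper. The MLE pays $\kappa^{1/2}$, and its loss has no such cap. An explicit estimator of the whole parameter vector attains the exponent $(n-m)c_Ht^2/2$ under a second-moment condition on the score.
\end{abstract}

\section{Introduction}

Consider i.i.d.\ observations $X_1,\dots,X_n$ with a positive density $p(x,\theta^*)$ relative to a $\sigma$-finite measure $\mu$. The parameter $\theta=(\tau,\nu)\in\R\times\R^m$ has dimension $d=m+1$. Its first coordinate $\tau$ is of interest and $\nu$ is a nuisance. With $l(x,\theta):=-\log p(x,\theta)$, the maximum likelihood estimator (MLE) is
\begin{equation}\label{eq:MLE}
\widehat\theta=(\widehat\tau,\widehat\nu):=\mathop{\arg\min}_{\theta\in\R^d}\sum_{i=1}^n l(X_i,\theta).
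\end{equation}
For $m=0$, \cite{miao} and \cite{ylw} proved concentration inequalities for $\widehat\theta$ from a curvature bound $\ddot l\ge c_H$ and a Lipschitz condition on the score. The variance factor in Theorem 1 of \cite{ylw} is at least of order $I(\theta^*)/(nc_H^2)$, where $I$ is the Fisher information. This is the Gaussian benchmark $1/(nc_H)$ times a condition number. For scores with only two moments, those authors propose a log-truncated MLE based on \cite{catoni}. Their two results suggest a question. How much of the dependence on the condition number is real, and how much of it can be removed by replacing the MLE with a more robust estimator?

Many finite-sample analyses bound the score and then divide by the curvature, so the size of the score multiplies the error; see \cite{ob,kw,bd}. A second tradition works with likelihood ratios, which always have a first moment in a correctly specified model. Section 6.1 of \cite{pinelis} uses this for a concave log-likelihood with a scalar parameter. In higher dimensions, likelihood ratios are combined with entropy or VC conditions \citep{lecam,ws,bb}, and the resulting exponents are determined only up to constant factors. For linear functionals in convex families, nearly exact answers come from testing two points \citep{dl,jn}. Under our conditions, two-point arguments cannot detect any cost of the nuisance parameters. Such a cost has been familiar in particular models since \cite{ns}, and it motivates adjusted profile likelihoods \citep{cr}. We know of no earlier determination of its worst-case size under a curvature condition.

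The answer depends on the number of nuisance parameters. Let $\kappa$ be the ratio of the largest to the smallest curvature. We prove the following.
\begin{itemize}
\item The tail of the MLE is at most $2(1+\kappa)^{m/2}e^{-nc_Ht^2/2}$, so $\kappa$ is irrelevant when $m=0$. The power $m/2$ is sharp. With even one nuisance parameter, no bound free of $\kappa$ holds for the MLE at any sample size (Theorem \ref{thm:MLE}).

\item A leave-$m$-out likelihood estimator has the tail exponent $(n-m)c_Ht^2/2$, with a prefactor that involves $\kappa$ only through $\log\kappa$. It estimates all of $\theta$ and needs only a second moment of the score (Theorem \ref{thm:robust}).

\item Our main result gives the minimax tail with exact constants in the exponent (Theorem \ref{thm:main}). Up to a lower-order term, the optimal squared radius at confidence $1-\delta$ is
$$\min\left\{\frac{2\log(1/\delta)+\frac m2\log\kappa}{nc_H},\ \frac{2\log(1/\delta)}{(n-m)c_H}\right\}$$
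(Corollary \ref{cor:oracle}).
\end{itemize}

\textbf{Notations}. We assume that $l(x,\cdot)$ is twice continuously differentiable, with gradient $\dot l$ and Hessian $\ddot l$. Coordinates of $\R^d$ are numbered $0,\dots,m$, so $\theta_0=\tau$, and $e_0$ is the first unit vector. The Euclidean norm is $\|\cdot\|$, the identity matrix is $I_d$, and $\preceq$ is the order of symmetric matrices. We write $p_\theta$ for the joint density of the sample and $\int$ for integration against $\mu^{\otimes n}$. The standard normal tail is $\overline\Phi$; it satisfies $\overline\Phi(x)\ge e^{-x^2/2}/(3+3x)$ for $x\ge0$. For a deviation $t>0$ we put $T:=t\sqrt{nc_H}$.

\section{From MLE to Leave-$m$-out Likelihood}

\subsection{Finite-sample tails of MLE}

Fix $c_H>0$ and $\kappa\ge1$. Let $\mathcal M$ be the class of all models, on arbitrary sample spaces, such that for all $x$ and $\theta$
\begin{equation}\label{eq:cond}
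\text{(H.1).}~~\ddot l(x,\theta)\succeq c_HI_d;\qquad\text{(H.2).}~~\ddot l(x,\theta)\preceq\kappa c_HI_d.
\end{equation}
Condition (H.1) is the vector form of (C.1) in \cite{ylw}. It ensures that the MLE exists and is unique.

\begin{theorem}[Tails of MLE]\label{thm:MLE}
{\rm(i)}. For every model in $\mathcal M$, every $\theta^*$ and every $t>0$,
\begin{equation}\label{eq:MLEup}
\pr_{\theta^*}\{|\widehat\tau-\tau^*|>t\}\le2(1+\kappa)^{m/2}e^{-nc_Ht^2/2}.
\end{equation}
For $m=0$ this holds under {\rm(H.1)} alone.

{\rm(ii)}. Let $m\ge1$, $T\ge1$ and $\Lambda:=\frac m2\log\kappa-2m\log\big(10nm\log(e\kappa)\big)$. There is a model in $\mathcal M$ such that, at $\theta^*=0$,
\begin{equation}\label{eq:MLElow}
\pr_{0}\{\widehat\tau>t\}\ge\tfrac1{33}\,\overline\Phi(T-\Lambda/T).
\end{equation}
\end{theorem}

\textbf{Remark 1.} For $m=0$, the proof of \eqref{eq:MLEup} is a change of measure close to that of \cite{pinelis}. The exponent is that of the Gaussian location model, so truncation cannot improve it in the worst case. The bound is centered at $\tau^*$ and needs no moment condition. Unlike Theorem 1 of \cite{ylw}, it does rely on correct specification.

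\textbf{Remark 2.} If $T\ge\Lambda>0$, the right side of \eqref{eq:MLElow} is at least a constant times $T^{-1}e^{\Lambda}e^{-T^2/2}$. Hence the power $m/2$ in \eqref{eq:MLEup} cannot be lowered. If $T^2\le\Lambda$, the right side is at least $1/66$. So for fixed $n$ and $m\ge1$, the squared error of the MLE can be of order $m\log\kappa/(nc_H)$ with constant probability as $\kappa\to\infty$.

\subsection{Leave-$m$-out likelihood estimator}

In the model behind \eqref{eq:MLElow}, one observation has a likelihood concentrated on a thin ridge, and it drags the MLE along that ridge. Our estimator lets $m$ observations propose an alternative to a candidate $\theta$, and lets the other $n-m$ judge the proposal. We weaken (H.2) to
$$\text{(H.3).}~~\E_\theta\|\dot l(X,\theta)\|^2\le d\kappa c_H\quad\text{for all }\theta.$$
To see that (H.2) implies (H.3), integrate
$$p(x,\theta+v)\ge p(x,\theta)\exp\{-v^\top\dot l(x,\theta)-\kappa c_H\|v\|^2/2\}.$$
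This gives $\E_\theta\cosh(v^\top\dot l)\le e^{\kappa c_H\|v\|^2/2}$. Now use $\cosh y\ge1+y^2/2$ and let $v\to0$.

Let $n>m$ and $T\ge1$, and set $B:=\lceil16ndT^4+\log_2\kappa\rceil$. Around each $y\in\R$ we use the multiscale grid
\begin{equation}\label{eq:grid}
\mathcal G(y):=\bigcup_{k=0}^B\big\{z\in(2^k/B)\Z:\ |z-y|\le2^k\big\}.
\end{equation}
It has at most $(B+1)(2B+1)\le3B^2$ points.

Given $\theta$ and a set $J\subset\{1,\dots,n\}$ of size $m$, choose a coordinate $j\in\{0,\dots,m\}$, a number $z\in\mathcal G(\theta_j/t)$ and levels $y_i\in\mathcal G(l(X_i,\theta))$, $i\in J$. If the compact convex set
$$\{w\in\R^d:\ w_j=tz,\ \ l(X_i,w)\le y_i\text{ for all }i\in J\}$$
is nonempty, call its point of least norm a \emph{$J$-witness} for $\theta$. We \emph{accept} $\theta$ if the following two conditions hold.
\begin{itemize}
\item[(a)] $\|\dot l(X_i,\theta)\|^2\le2^{B-2}c_H$ for all $i$.
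\item[(b)] For every $J$, every $J$-witness $w$ for $\theta$, and every $S$ that is either $J^c$ or a singleton in $J^c$,
$$\sum_{i\in S}\big[l(X_i,\theta)-l(X_i,w)\big]\le\frac{(n-m)c_Ht^2}2-2.$$
\end{itemize}
The accepted set $\mathcal C$ is bounded, by (a) and (H.1). Define $\widetilde\theta$ as the center of the smallest closed ball containing $\mathcal C$, with $\widetilde\theta=0$ if $\mathcal C$ is empty. Witnesses depend measurably on $\theta$ and the data, so $\widetilde\theta$ is universally measurable by the projection theorem.

\begin{theorem}[Losing at most $m$ observations]\label{thm:robust}
Assume {\rm(H.1)}, {\rm(H.3)}, $n>m$ and $T\ge1$. Then, for every $\theta^*$,
\begin{equation}\label{eq:robust}
\pr_{\theta^*}\{\|\widetilde\theta-\theta^*\|>t\}\le4B^{3d}e^{-(n-m)c_Ht^2/2}.
\end{equation}
\end{theorem}

\textbf{Remark 3.} Each test in (b) is a split likelihood ratio test in the sense of \cite{wrb}. The fact that a convex program is determined by few constraints is the basis of the scenario approach \citep{cc}. Describing a distribution by a few observations and a few extra bits is the compression idea of \cite{ashtiani}. The additional step here is to find one witness shared by several candidates, on a hyperplane rather than in $\R^d$. This gives the count $m=d-1$ and the exact exponent.

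\subsection{The minimax tail}

For moderate $\kappa$, giving up $m$ observations is too expensive. In that range one can still take the square root of the prefactor in \eqref{eq:MLEup}.

\begin{proposition}\label{prop:root}
For every model in $\mathcal M$ and every $t>0$, there is an estimator $\widetilde\tau$ with
$$\sup_{\theta}\pr_\theta\{|\widetilde\tau-\tau|>t\}\le50\cdot22^m\kappa^{m/4}e^{-nc_Ht^2/2}.$$
\end{proposition}

The better of these two procedures is optimal. Define the worst-case minimax tail
$$R(t):=\sup_{\mathcal M}\ \inf_{\widetilde\tau}\ \sup_{\theta\in\R^d}\pr_\theta\{|\widetilde\tau-\tau|>t\},$$
where the estimator may depend on the model and on $t$.

\begin{theorem}[Exact price of nuisance parameters]\label{thm:main}
There is an absolute constant $C$ such that, for all $m\ge0$, $n\ge\max\{m,1\}$, $\kappa\ge1$ and $t>0$,
\begin{equation}\label{eq:main}
\left|\log R(t)+\frac{nc_Ht^2}2-m\min\Big\{\frac{\log\kappa}4,\frac{c_Ht^2}2\Big\}\right|\le C(m+1)\log U,
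\end{equation}
where $U:=2n(1+c_Ht^2)\log(e\kappa)$. If $\kappa\ge e^{2c_Ht^2}$, then \eqref{eq:main} remains true when $|\widetilde\tau-\tau|$ is replaced by $\|\widetilde\theta-\theta\|$, or {\rm(H.2)} by {\rm(H.3)}, or both.
\end{theorem}

Inverting the tail bound gives the optimal high-probability error.

\begin{corollary}[Optimal confidence radius]\label{cor:oracle}
Let $n>m$, $0<\delta<1$ and $r(\delta):=\inf\{t>0:R(t)\le\delta\}$. Put
$$s_*:=\min\left\{\frac{2\log(1/\delta)+\frac m2\log\kappa}{n},\ \frac{2\log(1/\delta)}{n-m}\right\}.$$
Then, for an absolute constant $C'$,
$$|c_Hr^2(\delta)-s_*|\le\frac{C'(m+1)}{n-m}\log\Big(2n\log\frac{e\kappa}\delta\Big).$$
\end{corollary}

\textbf{Remark 4.} The two branches of \eqref{eq:main} meet at $\kappa=e^{2c_Ht^2}$. Beyond that point the exponent is that of a Gaussian mean with $n-m$ observations. In particular, for $n=m$ the minimax tail decays at most polynomially in $t$ until $c_Ht^2$ reaches $\frac12\log\kappa$. For fixed $n>m$ and $\delta$, the optimal squared radius is $O(\log\log\kappa)$, against order $\log\kappa$ for the MLE when $m\ge1$ and $\delta<1/66$.

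\textbf{Remark 5.} The nuisance term in \eqref{eq:main} dominates the remainder when $c_Ht^2$ and $\log\kappa$ are both large compared with $\log U$. We do not determine the order of the remainder, nor whether it must grow with $\kappa$. The least favorable models depend on $n$ and $t$. The estimator in Theorem \ref{thm:robust} is explicit but not designed for fast computation, and the one in Proposition \ref{prop:root} comes from a minimax theorem.

\section{Proofs}

Rescaling $\theta$ changes $c_H$ and $t$ but preserves $\kappa$ and $c_Ht^2$. In each proof we may therefore assume either $c_H=1$ or $nc_H=1$. In the second normalization $t=T$, and $\theta\mapsto-\log p_\theta$ has Hessian between $I_d$ and $\kappa I_d$. We begin with a weighted bound on the integral of the maximized likelihood, the quantity introduced by \cite{shtarkov}.

\begin{lemma}\label{lem:sup}
Assume {\rm(H.2)} and $nc_H=1$. For $\tau\in\R$, $v\in\R^m$ and $s_1,\dots,s_m\ge1$,
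$$\int\sup_{\nu\in\R^m}\Big[p_{(\tau,\nu)}\exp\Big\{-\sum_{j=1}^m\frac{(\nu_j-v_j)^2}{2s_j^2}\Big\}\Big]\le(1+\kappa)^{m/2}\prod_{j=1}^ms_j.$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:sup}]
Write the bracket as $e^{f(\nu)}$. Since $\nabla^2f\succeq-(1+\kappa)I_m$, we have $f(\nu+h)\ge f(\nu)+\nabla f(\nu)^\top h-(1+\kappa)\|h\|^2/2$. Exponentiating and integrating in $h$ gives
$$e^{f(\nu)}\le\Big(\frac{1+\kappa}{2\pi}\Big)^{m/2}\int_{\R^m}e^{f(h)}\,dh\qquad\text{for every }\nu.$$
Integrate over the sample and use Tonelli's theorem with $\int p_\theta=1$.
\end{proof}

Both lower bounds use the next lemma, which completes a finite family of likelihood functions to a model in $\mathcal M$.

\begin{lemma}\label{lem:complete}
Let $c_H=1$, $0\le\alpha<1$, $K\ge1$ and $0<\varepsilon\le1$. Let $\mathcal X_0$ be a set of $M\ge2$ labels, and let $q_x$, $x\in\mathcal X_0$, be positive $C^2$ functions on $\R^d$ with
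$$Z:=\sum_xq_x\le\tfrac12,\qquad\alpha e_0e_0^\top\preceq-\nabla^2\log q_x\preceq KI_d.$$
Let one observation consist of a label and a Gaussian vector $Y$ with mean $\theta$, drawn as follows (the first row is omitted if $\varepsilon=1$):
\begin{center}
\begin{tabular}{ccc}
label & probability & inverse covariance of $Y$\\ \hline
$0$ & $1-\varepsilon$ & $I_d$\\
$x\in\mathcal X_0$ & $\varepsilon q_x(\theta)$ & $I_d-\alpha e_0e_0^\top$\\
$\star$ & $\varepsilon(1-Z(\theta))$ & $2KI_d$
\end{tabular}
\end{center}
If $10K\log(M+1)\le\kappa$, this model belongs to $\mathcal M$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:complete}]
In the first two rows, $\ddot l$ lies between $I_d$ and $(K+1)I_d$. For the third row put $L=\log(M+1)>1$. A gradient step of size $1/K$ increases $\log q_x$ by at least $\|\nabla\log q_x\|^2/(2K)$. Since $q_x\le1$, it follows that $\|\nabla\log q_x\|^2\le2K\log(1/q_x)$. A distribution on $M+1$ points has entropy at most $L$, so
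$$\sum_xq_x\|\nabla\log q_x\|^2\le2KL.$$
By Cauchy--Schwarz, $\|\nabla Z\|^2\le KL$. From $\nabla^2q_x=q_x(\nabla^2\log q_x+\nabla\log q_x\nabla\log q_x^\top)$ we get $-\frac K2I_d\preceq\nabla^2Z\preceq2KLI_d$. Therefore
$$-KI_d\preceq-\nabla^2\log(1-Z)=\frac{\nabla^2Z}{1-Z}+\frac{\nabla Z\nabla Z^\top}{(1-Z)^2}\preceq8KLI_d.$$
Adding the Gaussian contribution $2KI_d$ puts $\ddot l$ between $KI_d$ and $10KLI_d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:MLE}]
(i) Let $nc_H=1$ and suppose that $\widehat\tau>\tau^*+T$. Let $w$ be the point of the segment $[\theta^*,\widehat\theta]$ with first coordinate $\tau^*+T$. The convex function $-\log p_\theta$ is nonincreasing from $\theta^*$ to $\widehat\theta$, so its derivative at $w$ in the direction $\theta^*-w$ is nonnegative. Strong convexity gives
$$p_{\theta^*}\le p_we^{-\|w-\theta^*\|^2/2}\le e^{-T^2/2}\sup_\nu\big[p_{(\tau^*+T,\nu)}e^{-\|\nu-\nu^*\|^2/2}\big].$$
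Integrate over the event and apply Lemma \ref{lem:sup} with $s_j=1$. For $m=0$ that lemma reduces to $\int p_\theta=1$ and does not need (H.2). The other tail is symmetric.

(ii) Let $c_H=1$ and $V=nm\log(e\kappa)$, so that $\Lambda=m\log(\sqrt\kappa/(100V^2))$. If $\Lambda\le0$, the model $N(\theta,I_d)$ works. Otherwise put
$$N=\Big\lfloor\frac{\sqrt\kappa}{8V^2}\Big\rfloor\ge\max\Big\{12,\frac{\sqrt\kappa}{9V^2}\Big\},\qquad g=\frac{m\log(N/4)}t,\qquad\beta=\frac1{NT\sqrt m}.$$
Then $gt-1\ge m\log(N/(4e))\ge\Lambda$. Let $f(\tau)=g\tau$ for $\tau\le t$ and $f(\tau)=gt+\tanh(g(\tau-t))$ for $\tau\ge t$. This function is $C^2$, with $-g^2\le f''\le0$ and $f(\tau)\le\min\{g\tau,gt+1\}$. For $b\in\mathcal X_0:=\beta\{1,\dots,N\}^m$ define
$$q_b(\theta)=\frac1{6N^m}\exp\Big\{f(\tau)-\frac{g^2}{2\beta^2}\|\nu-\tau b\|^2\Big\}.$$

If $\tau\le1/g$, then $f(\tau)\le1$ and $Z\le e/6$. If $\tau>1/g$, the sum over $b$ factors into $m$ sums of $e^{-x^2/2}$ over progressions of spacing $g\tau>1$. Each is at most $1+\sqrt{2\pi}<4$, so $Z\le e^{gt+1}4^m/(6N^m)=e/6$ again. Since $\|b\|\le1/T\le1$, the Hessian condition of Lemma \ref{lem:complete} holds with $\alpha=0$ and
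$$K=3g^2/\beta^2=3nm^3N^2\log^2(N/4).$$
Also $10K\log(N^m+1)\le60nm^4N^2\log^3N\le60N^2V^4\le\kappa$. Take the model of that lemma with $\varepsilon=1/n$.

At $\theta^*=0$ we have $Z=1/6$. With probability $(1-1/n)^{n-1}/6\ge1/(6e)$, exactly one label is some $b\in\mathcal X_0$ and all others are $0$. Given such labels, the average $\overline Y=(\overline Y_0,\overline Y')$ is $N(0,I_d/n)$. Maximizing over $\nu$ gives, up to a constant, the concave profile log-likelihood
$$f(\tau)-\frac n2(\tau-\overline Y_0)^2-\frac{n'}2\|\overline Y'-\tau b\|^2,\qquad n':=\Big(\frac1n+\frac{\beta^2}{g^2}\Big)^{-1}\le n.$$
Because $n't\|b\|^2\le1/t$, its derivative at $t$ is at least
$$(gt-1)/t-nt+n\overline Y_0+n'b^\top\overline Y'.$$
This is positive, and hence $\widehat\tau>t$, when $b^\top\overline Y'\ge0$ and $\sqrt n\,\overline Y_0>T-\Lambda/T$. These two events are independent, and $12e<33$.
\end{proof}

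\begin{proof}[Proof of Theorem \ref{thm:robust}]
Let $c_H=1$, $l_i=l(X_i,\cdot)$ and $\xi=(n-m)t^2/2-2$. We show that $\theta^*$ is accepted with the stated probability, and that $\mathcal C$ always lies in a ball of radius $t$.

\textbf{Step 1}. \emph{The true parameter is accepted.}
By (H.3) and Markov's inequality, (a) fails at $\theta^*$ with probability at most $4nd\kappa2^{-B}\le e^{-T^2/2}$. Given $(X_i)_{i\in J}$, the $J$-witnesses for $\theta^*$ are at most $d(3B^2)^d$ fixed points. For each such point $w$ and each $S\subset J^c$, the variable $\exp\sum_{i\in S}[l_i(\theta^*)-l_i(w)]$ has conditional mean one. So (b) fails with probability at most
$$(n+1)\binom nm d(3B^2)^de^{-\xi}\le3B^{3d}e^{-(n-m)t^2/2}.$$
Here we used $e^2(n+1)d\le B$ and $\binom nm\le(B/16)^m$. The two failure probabilities add up to at most the right side of \eqref{eq:robust}.

\textbf{Step 2}. \emph{A common hyperplane.}
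The grid \eqref{eq:grid} has the following property, obtained by taking $k=\lceil\log_2D\rceil$.
\begin{itemize}
\item[(G)] If $1\le D\le2^B$, every closed interval of length at least $2D/B$ contains a point $z$ such that $z\in\mathcal G(y)$ whenever $|y-z|\le D$.
\end{itemize}
Put $\Gamma=2^{B/2-1}$. By (a) and strong convexity, any $\theta,\theta'\in\mathcal C$ satisfy
\begin{equation}\label{eq:crude}
\|\theta-\theta'\|\le2\Gamma,\qquad|l_i(\theta)-l_i(\theta')|\le\Gamma\|\theta-\theta'\|\le2\Gamma^2.
\end{equation}

Suppose that no ball of radius $t$ contains $\mathcal C$. Apply Helly's theorem to the closed balls of radius $t$ centered in $\mathcal C$. It gives at most $d+1$ points of $\mathcal C$ whose smallest enclosing ball has radius $r>t$. The center of that ball is a convex combination $\sum_{k=1}^q\lambda_k^0\theta^{(k)}$ of the points on its boundary, with $2\le q\le2d$. Some other boundary point, say $\theta^{(2)}$, is therefore at distance at least $r$ from $\theta^{(1)}$. In particular $r\le2\Gamma$, and $|\theta^{(1)}_j-\theta^{(2)}_j|\ge r/\sqrt d$ for some $j$.

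For $s\in[0,1]$ define
$$\lambda_k=\Big(1-\frac1{T^2}\Big)\lambda_k^0+\frac1{2T^2}\Big(\frac1q+s1_{k=1}+(1-s)1_{k=2}\Big),\qquad\overline\theta=\sum_k\lambda_k\theta^{(k)}.$$
Let $D=2r/t$, so that $1\le D\le4\Gamma\sqrt n\le2^B$. As $s$ varies, $\overline\theta_j/t$ covers an interval of length at least $D/(4T^2\sqrt d)\ge2D/B$, and it stays within $D$ of every $\theta^{(k)}_j/t$. By (G) we can fix $s$ so that
\begin{equation}\label{eq:z}
z:=\overline\theta_j/t\in\mathcal G(\theta^{(k)}_j/t)\quad\text{for all }k.
\end{equation}
The weights sum to one and satisfy $\lambda_k\ge1/(4dT^2)$. Moreover,
$$\sum_k\lambda_k\|\theta^{(k)}-\overline\theta\|^2\ge\Big(1-\frac1{T^2}\Big)\sum_k\lambda_k^0\|\theta^{(k)}-\overline\theta\|^2\ge\Big(1-\frac1{T^2}\Big)r^2\ge t^2-\frac1n.$$
With $\overline l_i=\sum_k\lambda_kl_i(\theta^{(k)})$ and $u=(t^2-1/n)/2\ge0$, condition (H.1) now gives
\begin{equation}\label{eq:gain}
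l_i(\overline\theta)\le\overline l_i-u\quad\text{for all }i.
\end{equation}

\textbf{Step 3}. \emph{A common witness.}
Let $H=4dT^4$ and
$$D_i=\max\Big\{H,\ \max_k|l_i(\theta^{(k)})-\overline l_i|\Big\}.$$
Then $B\ge4nH$, and $2D_i\le2^B$ by \eqref{eq:crude}. The interval $[\overline l_i-u,\ \overline l_i-u+D_i/(nH)]$ has length at least $4D_i/B$. Since $u\le H$, all its points are within $2D_i$ of every $l_i(\theta^{(k)})$. By (G) with $D=2D_i$, it contains a level $y_i$ that belongs to $\mathcal G(l_i(\theta^{(k)}))$ for all $k$.

Work in the $m$-dimensional affine space $\Pi=\{v:v_j=tz\}$. By \eqref{eq:gain}, the compact convex sets $K_i=\{v\in\Pi:l_i(v)\le y_i\}$ all contain $\overline\theta$. Let $w$ be the point of least norm in their intersection, and let $K_0=\{v\in\Pi:\|v\|<\|w\|\}$. The convex sets $K_0,\dots,K_n$ have empty intersection. By Helly's theorem in $\Pi$, so does a subfamily of at most $m+1$ sets, and this subfamily must include $K_0$. After adding indices if necessary, we obtain $J$ of size $m$ such that $w$ is the point of least norm in $\Pi\cap\bigcap_{i\in J}K_i$. In view of \eqref{eq:z}, $w$ is a $J$-witness for every $\theta^{(k)}$.

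\textbf{Step 4}. \emph{The witness rejects one of the points.}
Suppose first that $D_i=H$ for all $i\notin J$. Then $l_i(w)\le\overline l_i-u+1/n$ for these $i$, so
$$\sum_k\lambda_k\sum_{i\notin J}\big[l_i(\theta^{(k)})-l_i(w)\big]\ge(n-m)\Big(u-\frac1n\Big)\ge\frac{(n-m)t^2}2-\frac32>\xi.$$
Some $\theta^{(k)}$ thus violates (b) with $S=J^c$.

Otherwise $D_i>H$ for some $i\notin J$. The numbers $l_i(\theta^{(k)})-\overline l_i$ have weighted mean zero and largest absolute value $D_i$. Hence one of them is at least $D_i\min_k\lambda_k\ge T^2D_i/H$. For that $k$,
$$l_i(\theta^{(k)})-l_i(w)\ge l_i(\theta^{(k)})-y_i\ge\frac{D_i}H\Big(T^2-\frac1n\Big)\ge T^2-1>\xi,$$
so (b) fails with $S=\{i\}$. Both cases contradict $\theta^{(k)}\in\mathcal C$. Thus $\mathcal C$ lies in a ball of radius $t$, and $\|\widetilde\theta-\theta^*\|\le t$ whenever $\theta^*\in\mathcal C$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:root}]
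Let $nc_H=1$. We first show that, for every finitely supported prior $\pi$, the Bayes probability of an error larger than $T$ is at most
\begin{equation}\label{eq:bayes}
24\cdot22^m\kappa^{m/4}e^{-T^2/2}.
\end{equation}
This is trivial for $T<1$, so assume $T\ge1$. Call a pair $(a,b)$ of support points \emph{far} if $b_0-a_0>2T$.

\textbf{Step 1}. \emph{Reduction to pairs.}
Let $\rho^2<1$ be the posterior probability that two independent posterior draws form a far pair. Let $\tau_-$ be the smallest number for which $\{\tau\le\tau_-\}$ has posterior probability greater than $\rho$. Let $\tau_+$ be the largest number for which $\{\tau\ge\tau_+\}$ does. The definition of $\rho$ forces $\tau_+-\tau_-\le2T$. The estimate $\tau_-+T$ therefore errs by more than $T$ only if $\tau<\tau_-$ or $\tau>\tau_+$, which has posterior probability at most $2\rho$. The Bayes error probability is thus at most
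\begin{equation}\label{eq:pairs}
2\int\Big(\sum_{(a,b)\text{ far}}\pi_a\pi_bp_ap_b\Big)^{1/2}\le2\sum_{z,k\in\Z^d}\int\Big(\sum_{(a,b)\in F_{z,k}}\pi_a\pi_bp_ap_b\Big)^{1/2}.
\end{equation}
Here $Q_z=z+[0,1)^d$, and $F_{z,k}$ is the set of far pairs in $Q_z\times Q_{z+k}$.

\textbf{Step 2}. \emph{Two bounds for one pair of cubes.}
Suppose $F_{z,k}$ is nonempty. Then $k_0>2T-1$, and each $(a,b)\in F_{z,k}$ satisfies
$$\|a-b\|^2\ge r_k^2:=\max\{2T,k_0-1\}^2+\sum_{j=1}^m(|k_j|-1)_+^2.$$
For $w=(1-s)a+sb$ with $s\in[0,1]$, strong convexity gives
\begin{equation}\label{eq:seg}
p_a^{1-s}p_b^s\le p_w\exp\{-s(1-s)\|a-b\|^2/2\}.
\end{equation}
Taking $s=1/2$ yields the first bound,
\begin{equation}\label{eq:aff}
\int\sqrt{p_ap_b}\le e^{-r_k^2/8}.
\end{equation}

Next fix the sample. Move $w$ from the midpoint toward the endpoint of larger likelihood, until $w_0$ equals $z_0+k_0/2$ or $z_0+k_0/2+1$. This changes $w_0$ by at most $1\le T$, so $w$ stays on the segment. The direction of the move ensures $\sqrt{p_ap_b}\le p_a^{1-s}p_b^s$. Also $s(1-s)(b_0-a_0)^2\ge T^2-1$. By \eqref{eq:seg},
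$$\sqrt{p_ap_b}\le e^{(1-T^2)/2}p_w.$$
The nuisance part of $w$ lies in a box with sides $s_j=1+|k_j|$ that depends only on $z$ and $k$. Apply Lemma \ref{lem:sup} on both hyperplanes, with $v$ the center of the box. The weight in that lemma is at least $e^{-m/8}$ on the box. For $G:=\max_{F_{z,k}}\sqrt{p_ap_b}$ we obtain the second bound,
\begin{equation}\label{eq:G}
\int G\le2e^{(1-T^2)/2}e^{m/8}(2\kappa)^{m/2}\prod_{j=1}^m(1+|k_j|).
\end{equation}

\textbf{Step 3}. \emph{Combining the two bounds.}
Since $p_ap_b\le G\sqrt{p_ap_b}$, Cauchy--Schwarz and \eqref{eq:aff} give
$$\int\Big(\sum_{F_{z,k}}\pi_a\pi_bp_ap_b\Big)^{1/2}\le\Big(\int G\Big)^{1/2}\sqrt{\pi(Q_z)\pi(Q_{z+k})}\;e^{-r_k^2/16}.$$
Insert \eqref{eq:G} and sum. For each $k$ we have $\sum_z\sqrt{\pi(Q_z)\pi(Q_{z+k})}\le1$. The sum over $k$ factors, and
\begin{gather*}
\sum_{k_0>2T-1}e^{-\max\{2T,k_0-1\}^2/16}\le(3+2\sqrt\pi)e^{-T^2/4},\\
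\sum_{i\in\Z}\sqrt{1+|i|}\,e^{-(|i|-1)_+^2/16}<17.
\end{gather*}
Since $2(2e^{1/2})^{1/2}(3+2\sqrt\pi)<24$ and $17e^{1/16}2^{1/4}<22$, inequality \eqref{eq:pairs} gives \eqref{eq:bayes}.

\textbf{Step 4}. \emph{From priors to one estimator.}
Let $\delta=25\cdot22^m\kappa^{m/4}e^{-T^2/2}$. Choose $h>0$ so small that \eqref{eq:bayes} at $T-h$ is at most $\delta$. After rounding, every finitely supported prior admits an estimator with values in $h\Z$ and Bayes error probability at most $\delta$ at radius $T$.

Consider the sequences $\phi=(\phi_i)_{i\in\Z}$ in $L^\infty(\mu^{\otimes n})$ with $\phi_i\ge0$ and $\sum_i\phi_i\le1$. They form a convex set that is compact in the product of the weak-$*$ topologies. The success probability
$$\sigma(\phi,\theta)=\sum_{i:\,|ih-\tau|\le T}\int\phi_ip_\theta$$
is a finite sum, so it is continuous and affine in $\phi$. We use the minimax theorem of \cite{fan}: $\max\inf=\inf\max$ for a function that is affine in each of two variables ranging over convex sets, provided the maximizing variable ranges over a compact set and the function is continuous in it. This gives one $\phi$ with $\sigma(\phi,\theta)\ge1-\delta$ for all $\theta$.

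Add the missing mass to $\phi_0$, and let $\widetilde\tau$ be the smallest median of the distribution with mass $\phi_i$ at $ih$. If $|\widetilde\tau-\tau|>T$, this distribution gives mass at most $1/2$ to $[\tau-T,\tau+T]$. By Markov's inequality, this has probability at most $2\delta$.
\end{proof}

The minimax lower bound joins each of $N$ points on one line to each of $N$ points on a parallel line by a thin ridge. The next lemma places the points so that few ridges meet away from the two lines.

\begin{lemma}\label{lem:ridges}
For every integer $N\ge10$ there are sets $\mathcal A,\mathcal B\subset[0,1]$ of $N$ points each such that, for all $\lambda,y\in\R$,
$$\sum_{a\in\mathcal A,\,b\in\mathcal B}\exp\Big\{-\frac{N^4}2\big(y-(1-\lambda)a-\lambda b\big)^2\Big\}\le150\,N^{(2\lambda-1)^2}\log N.$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:ridges}]
Take $\mathcal A=\{i/N:0\le i<N\}$. Let $\mathcal B$ consist of independent points $b_i$, uniform on $[i/N,(i+1/2)/N]$ for $0\le i<N$. Put $\eta=N^{-2}$, and let $c(\lambda,y,h)$ count the pairs with $|y-(1-\lambda)a-\lambda b|\le h$. It suffices to show that, with positive probability,
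\begin{equation}\label{eq:count}
c(\lambda,y,\eta)\le60\,N^{(2\lambda-1)^2}\log N\quad\text{for all }\lambda,y.
\end{equation}
Indeed, one then sums over the windows centered at $y+2k\eta$, $k\in\Z$, and uses $1+2\sum_{k\ge1}e^{-(2k-1)^2/2}<5/2$.

Both sets are $1/(2N)$-separated, one of $\lambda$ and $1-\lambda$ is at least $1/2$, and $2\eta<1/(4N)$. So one member of a counted pair determines the other, and $c(\lambda,y,\eta)\le N$ always. Outside $\mathcal I=[1/\log N,\,1-1/\log N]$ we have $N\le e^4N^{(2\lambda-1)^2}$. This proves \eqref{eq:count} for $\lambda\notin\mathcal I$.

Fix $\lambda\in\mathcal I$ and $y$, and consider $c(\lambda,y,2\eta)$. Since $(1-\lambda)/N>4\eta$, each $b_i$ is counted with at most one $a$. The count is therefore a sum of independent Bernoulli variables. A given pair $(a,b_i)$ is counted with probability at most $8/(\lambda N)$. This probability vanishes unless $(1-\lambda)a$ lies in a fixed interval of length $\lambda/(2N)+4\eta\le1/N$, which allows at most $2/(1-\lambda)$ values of $a$ for each $i$. Hence
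$$\E\,c(\lambda,y,2\eta)\le\frac{16}{\lambda(1-\lambda)}\le32\log N.$$
The exponential Markov inequality gives
$$\pr\{c(\lambda,y,2\eta)>60\log N\}\le N^{32(e-1)-60}\le N^{-5}.$$

Choose a net of at most $N^4$ points in $\mathcal I\times[0,1]$ that approximates each coordinate within $\eta/2$. With positive probability, $c(\lambda,y,2\eta)\le60\log N$ on the whole net. Since $|b-a|\le1$, this implies \eqref{eq:count} on $\mathcal I\times[0,1]$. For $\lambda\in\mathcal I$ and $y\notin[0,1]$, moving $y$ to the nearest endpoint can only increase the count.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $c_H=1$ and $N_*=\min\{\kappa^{1/4},e^{t^2/2}\}$. We must show that $R(t)$ is within a factor $U^{C(m+1)}$ of $N_*^me^{-nt^2/2}$. Since $U\ge2$, absolute constants can be absorbed into powers of $U$.

\textbf{Step 1}. \emph{Upper bound.}
Proposition \ref{prop:root} gives the branch $\kappa^{m/4}$. For $n>m$ and $T\ge1$, Theorem \ref{thm:robust} gives the other branch, because $d\le n$ makes $B$ at most a fixed power of $U$. If $n=m$ or $T<1$, that branch follows from $R(t)\le1$. These arguments for the second branch also apply to the Euclidean loss and under (H.3). Either change can only increase $R(t)$. So it remains to prove the lower bound for $R(t)$ itself.

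\textbf{Step 2}. \emph{The least favorable model.}
It is enough to bound the probability of $|\widetilde\tau-\tau|\ge t$ from below, since we may apply that bound at $t'>t$ and let $t'\downarrow t$. Let $N=\lfloor N_*/(2U)\rfloor$. If $m=0$ or $N<10$, testing $\theta=\pm te_0$ in the Gaussian location model gives the lower bound $\overline\Phi(T)$. This suffices, because then $N_*^m\le(20U)^m$.

Now assume $m\ge1$ and $N\ge10$. Then $t>2$ and $\alpha:=2t^{-2}\log N<1$. Take $\mathcal A,\mathcal B$ from Lemma \ref{lem:ridges}, and put $\gamma=1/(300\log N)$ and $\lambda=(\tau+t)/(2t)$. For each label $(j,a,b)\in\mathcal X_0:=\{1,\dots,m\}\times\mathcal A\times\mathcal B$ define
$$q_{j,a,b}(\theta)=\frac\gamma m\,N^{-\tau^2/t^2}\exp\Big\{-\frac{N^4}2\big(\sqrt n\,\nu_j-(1-\lambda)a-\lambda b\big)^2\Big\}.$$
Since $2\lambda-1=\tau/t$, Lemma \ref{lem:ridges} gives $Z\le1/2$. We have $-\nabla^2\log q_{j,a,b}=\alpha e_0e_0^\top+N^4vv^\top$ for a vector $v$ with $\|v\|^2=n+(b-a)^2/(4t^2)\le n+1$. So we can take $K=3nN^4$. Both $n$ and $\log(mN^2+1)\le\log(n\kappa)$ are at most $U/2$, which gives
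$$10K\log(mN^2+1)\le30\cdot\frac{U^2}4\cdot\frac\kappa{16U^4}\le\kappa.$$
Lemma \ref{lem:complete} with $\varepsilon=m/n$ now provides a model in $\mathcal M$.

\textbf{Step 3}. \emph{Comparing two mixtures.}
We follow the mixture form of the testing bound of \cite{lecam}. For $\mathbf a\in\mathcal A^m$ and $\mathbf b\in\mathcal B^m$, let $\pr^-_{\mathbf a}$ and $\pr^+_{\mathbf b}$ be the laws of the sample at $(-t,\mathbf a/\sqrt n)$ and $(t,\mathbf b/\sqrt n)$. Let $\Omega_{\mathbf a\mathbf b}$ be the event that each label $(j,a_j,b_j)$, $1\le j\le m$, occurs exactly once and all other labels are $0$. These $N^{2m}$ events are disjoint.

Under both $\pr^-_{\mathbf a}$ and $\pr^+_{\mathbf b}$, the label $(j,a_j,b_j)$ has probability $\gamma/(nN)$. Every label sequence in $\Omega_{\mathbf a\mathbf b}$ therefore has the same probability under the two laws. The total is
$$\omega=\frac{n!}{(n-m)!}\Big(\frac\gamma{nN}\Big)^m\Big(1-\frac mn\Big)^{n-m}\ge\Big(\frac\gamma{e^2N}\Big)^m.$$
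Here $0^0=1$, and we used $\prod_{i<m}(1-i/n)\ge m!/m^m\ge e^{-m}$ and $(1-m/n)^{n-m}\ge e^{-m}$.

Given such a label sequence, $(Y_1,\dots,Y_n)$ is Gaussian under both laws, with the same covariance. The squared Mahalanobis distance between the two means is
$$4(n-m\alpha)t^2+\|\mathbf a-\mathbf b\|^2\le4\zeta^2,\qquad\zeta:=(nt^2-2m\log N+m/4)^{1/2}.$$
By the Neyman--Pearson lemma, every estimator satisfies
$$\pr^-_{\mathbf a}\big(\Omega_{\mathbf a\mathbf b}\cap\{\widetilde\tau\ge0\}\big)+\pr^+_{\mathbf b}\big(\Omega_{\mathbf a\mathbf b}\cap\{\widetilde\tau<0\}\big)\ge2\omega\overline\Phi(\zeta).$$
Sum over all $(\mathbf a,\mathbf b)$. By disjointness, the left sides add up to at most $2N^m\sup_\theta\pr_\theta\{|\widetilde\tau-\tau|\ge t\}$. Consequently
$$\sup_\theta\pr_\theta\{|\widetilde\tau-\tau|\ge t\}\ge N^m\omega\overline\Phi(\zeta)\ge\frac{(e^{-17/8}\gamma N)^m}{3(1+\zeta)}\,e^{-nt^2/2}.$$
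Finally $N\ge N_*/(4U)$, $\gamma\ge1/(300U)$ and $1+\zeta\le2U$, which gives the lower bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:oracle}]
Write $s=c_Ht^2$ and
$$F(s)=\max\Big\{\frac{ns}2-\frac m4\log\kappa,\ \frac{(n-m)s}2\Big\}.$$
Theorem \ref{thm:main} says that $|\log R(t)+F(s)|\le C(m+1)\log U$. The slope of $F$ is at least $(n-m)/2$, and $F(s_*)=\log(1/\delta)$.

Let $W=2n\log(e\kappa/\delta)\ge2$ and $\Delta=C'(m+1)\log W/(n-m)$. Then $s_*\le W$ and $\Delta\le C'W^2$, so $U\le(C'+1)W^3$ for $0<s\le s_*+\Delta$. For a large enough absolute constant $C'$, this gives $C(m+1)\log U<(n-m)\Delta/2$ on that range. Hence $R(t)<\delta$ at $s=s_*+\Delta$, and $R(t)>\delta$ whenever $0<s\le s_*-\Delta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ashtiani et al.(2020)]{ashtiani}
Ashtiani, H., Ben-David, S., Harvey, N. J. A., Liaw, C., Mehrabian, A., and Plan, Y. (2020). Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. \emph{Journal of the ACM}, 67(6).

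\bibitem[Baraud and Birg\'e(2018)]{bb}
Baraud, Y. and Birg\'e, L. (2018). Rho-estimators revisited: General theory and applications. \emph{The Annals of Statistics}, 46:3767--3804.

\bibitem[Barnes and Dytso(2026)]{bd}
Barnes, L. P. and Dytso, A. (2026). Sub-Gaussian concentration and entropic normality of the maximum likelihood estimator. arXiv:2605.07107.

\bibitem[Calafiore and Campi(2005)]{cc}
Calafiore, G. and Campi, M. C. (2005). Uncertain convex programs: Randomized solutions and confidence levels. \emph{Mathematical Programming}, 102:25--46.

\bibitem[Catoni(2012)]{catoni}
Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. \emph{Annales de l'IHP Probabilit\'es et Statistiques}, 48:1148--1185.

\bibitem[Cox and Reid(1987)]{cr}
Cox, D. R. and Reid, N. (1987). Parameter orthogonality and approximate conditional inference. \emph{Journal of the Royal Statistical Society, Series B}, 49:1--39.

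\bibitem[Donoho and Liu(1991)]{dl}
Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{The Annals of Statistics}, 19:633--667.

\bibitem[Fan(1953)]{fan}
Fan, K. (1953). Minimax theorems. \emph{Proceedings of the National Academy of Sciences}, 39:42--47.

\bibitem[Juditsky and Nemirovski(2009)]{jn}
Juditsky, A. B. and Nemirovski, A. S. (2009). Nonparametric estimation by convex programming. \emph{The Annals of Statistics}, 37:2278--2300.

\bibitem[Koltchinskii and Wahl(2021)]{kw}
Koltchinskii, V. and Wahl, M. (2021). Functional estimation in log-concave location families. arXiv:2108.00263.

\bibitem[Le Cam(1973)]{lecam}
Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{The Annals of Statistics}, 1:38--53.

\bibitem[Miao(2010)]{miao}
Miao, Y. (2010). Concentration inequality of maximum likelihood estimator. \emph{Applied Mathematics Letters}, 23:1305--1309.

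\bibitem[Neyman and Scott(1948)]{ns}
Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica}, 16:1--32.

\bibitem[Ostrovskii and Bach(2018)]{ob}
Ostrovskii, D. and Bach, F. (2018). Finite-sample analysis of M-estimators using self-concordance. arXiv:1810.06838.

\bibitem[Pinelis(2016)]{pinelis}
Pinelis, I. (2016). Optimal-order bounds on the rate of convergence to normality for maximum likelihood estimators. arXiv:1601.02177.

\bibitem[Shtarkov(1987)]{shtarkov}
Shtarkov, Yu. M. (1987). Universal sequential coding of single messages. \emph{Problems of Information Transmission}, 23(3).

\bibitem[Wasserman et al.(2020)]{wrb}
Wasserman, L., Ramdas, A., and Balakrishnan, S. (2020). Universal inference. \emph{Proceedings of the National Academy of Sciences}, 117:16880--16890.

\bibitem[Wong and Shen(1995)]{ws}
Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{The Annals of Statistics}, 23:339--362.

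\bibitem[Yang et al.(2022)]{ylw}
Yang, X., Liu, X., and Wei, H. (2022). Concentration inequalities of MLE and robust MLE. arXiv:2210.09398.

\end{thebibliography}

\end{document}
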